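# The Guaranteed Speedup of Sequential Budget Allocation over Crude Ordinal Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crude ordinal optimization simulates each of $k$ designs $n$ times and selects the best sample mean. Experiments show that sequential allocation can be much faster, increasingly so as $k$ grows. We determine how much of this gain can be guaranteed at a finite budget for every configuration of means, when outputs are independent and normal with a common variance. For every $k\ge3$, and all $n$ above a threshold depending only on $k$, a two-stage procedure with the same budget has a strictly higher probability of correct selection whenever the best design is unique. As $k,n\to\infty$, a fraction $1/2+o(1)$ of the budget suffices to do at least as well for every configuration and every good-enough set, and $1/2$ is optimal. Suppose now that the variance is known and that a loss $\alpha$ in probability, bounded away from one, is tolerated. Put $\rho=\ln k/\ln(1/\alpha)$. As $k\to\infty$, the best guaranteed speedup factor is asymptotic to $2(1+\rho)$ for $\rho\le1$ and to $(1+\sqrt\rho)^2$ for $\rho\ge1$, provided that $n$ is large compared with this factor.

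**Keywords:** ordinal optimization, computing budget allocation, ranking and selection, admissibility

## 1. Introduction

Ordinal optimization rests on two observations: designs can be ordered long before their performance is estimated accurately, and a good-enough design is often all that is needed (Ho et al., 1992). In its crude form it divides the simulation budget equally. Chen, Lin, Yücesan and Chick (2000) proposed optimal computing budget allocation (OCBA) in order to do better, and measured success by the speedup factor over equal allocation. They observed factors of 3 to 4 with ten designs and above 20 with a hundred designs or more.

These observations concern particular configurations of means, and a user does not know which configuration is at hand. It is therefore natural to ask whether one procedure can be faster than equal allocation on all of them at the budget actually available. If so, one would like to know by what factor, and whether the factor grows with the number of designs.

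Earlier work has answered related questions. Wu and Zhou (2018) show that OCBA with a fixed initial sample has at best polynomial error decay, so that equal allocation eventually overtakes it. Imbens et al. (2025), resolving a problem of Qin (2022), show that with three or more normal designs of equal variance, batched elimination has a larger error exponent than equal allocation at every configuration. This is the closest result to ours. An exponent, however, decides the comparison only beyond a budget that depends on the unknown means. Other authors save a factor of order $\ln k$ in the worst case (Even-Dar et al., 2006; Hassidim et al., 2020; Hong et al., 2022). A worst-case bound does not compare two procedures on a given configuration.

In this paper we compare the selection probabilities themselves, for independent normal outputs with a common variance. We show that

i) for $k\ge3$ and $n$ large in terms of $k$ alone, equal allocation is strictly beaten at every configuration with a unique best design;

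ii) for large $k$ and $n$, slightly more than half of its budget matches its alignment probability for all configurations and all good-enough sets;

iii) with known variance and tolerance $\alpha\le\alpha_0<1$, the best guaranteed speedup as $k\to\infty$ is asymptotic to

$$\Psi(\rho)=\begin{cases}2(1+\rho),&0\le\rho\le1,\\ (1+\sqrt\rho)^2,&\rho\ge1,\end{cases}\qquad \rho=\frac{\ln k}{\ln(1/\alpha)},$$

provided that $n/\Psi(\rho)\to\infty$. Here $\rho=0$ when $\alpha=0$.

The main device is to condition on the sample means that a longer simulation would have produced. The unknown means then disappear, and nearly tied configurations need no separate treatment in (ii) and (iii).

Section 2 formulates the problem and gives this reduction. Section 3 proves (i), and Section 4 proves (ii) and (iii). Section 5 compares the results with guarantees for other procedures, and Section 6 concludes.

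## 2. Problem Statement

Replications of design $i=1,\dots,k$ are $N(J_i,\sigma^2)$, all independent, and small means are preferred. Procedures may use $\sigma$, although only that of Section 4.3 does. A *procedure with budget $T$* takes at most $T$ replications on every sample path, chooses each one from past outputs and independent randomization, and then selects a design $b$. Equal allocation (EA) takes $n$ replications of each design and selects the smallest sample mean.

A *good-enough set* is a nonempty set $G$ with $J_i\le J_j$ for all $i\in G$ and $j\notin G$. The alignment probability is $P\{b\in G\}$. When $G$ consists of a unique best design, it is the probability of correct selection $P\{CS\}$. We call a procedure *$\alpha$-safe* if

$$P\{b\in G\}\ \ge\ P_{\rm EA}\{b\in G\}-\alpha\qquad\text{for all }J\in\mathbb R^k\text{ and all good-enough }G. \tag{1}$$

The *guaranteed speedup factor* is $S(k,n,\alpha)=kn/T^*$, where $T^*$ is the least budget of an $\alpha$-safe procedure.

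It is convenient to change sign and scale. Denote by

- $\mu_i=-\sqrt n\,J_i/\sigma$ the merit of design $i$, so that large values are preferred;
- $X_i(t)\sim N(\mu_i,1/t)$ the mean of its first $tn$ outputs, multiplied by $-\sqrt n/\sigma$;
- $Z$ a vector of $k$ independent standard normal variables;
- $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ the standard normal density, distribution function and tail.

Fix $s>1$ with $sn$ an integer. Imagine that a table of $sn$ replications of every design is generated in advance, and that a procedure reads only part of it. Given $X(s)=x$, the law of the table does not depend on $\mu$. Jointly in $i$ and $t\le s$,

$$X_i(t)\ \overset{d}{=}\ x_i+\frac{B_i(t)}{t}-\frac{B_i(s)}{s}, \tag{2}$$

where the $B_i$ are independent standard Brownian motions. In particular $X(t)\overset d= x+\sqrt{1/t-1/s}\,Z$.

For a procedure that stays within the table and treats the labels symmetrically, define

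$$e(g,x)=P\{b>g\mid X(s)=x\},\qquad x_1>\dots>x_k .$$

For EA, this is the probability $e_{\rm EA}(g,x)$ that the largest coordinate of $x+\kappa Z$ has index above $g$, where $\kappa^2=1-1/s$. The next lemma uses the classical interchange argument of Bahadur and Goodman (1952) and Eaton (1967).

**LEMMA 1** *If $e(g,x)\le e_{\rm EA}(g,x)+\alpha$ for all $g$ and $x$, the procedure is $\alpha$-safe.*

*Proof.* Let $O_1>\dots>O_k$ be the ordered coordinates of $X(s)$. Let $h_r$ be the conditional probability, given $O$, that the design in position $r$ lies outside $G$.

Take $r<r'$ and an arrangement with $j\notin G$ in position $r$ and $i\in G$ in position $r'$. Interchanging the two designs multiplies the density by $\exp\{s(\mu_i-\mu_j)(O_r-O_{r'})\}\ge1$. Hence $0\le h_1\le\dots\le h_k\le1$.

By symmetry, the conditional law of the position of $b$ given $X(s)$ depends only on $O$. Summation by parts gives

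$$P\{b\notin G\}=E\Big[h_1+\sum_{g<k}(h_{g+1}-h_g)\,e(g,O)\Big].$$

The same formula holds for EA. The weights $h_{g+1}-h_g$ are nonnegative and sum to at most one, so (1) follows. ∎

All our procedures form a set of survivors, complete each survivor to $sn$ replications, and select the survivor with the largest $X_i(s)$. For them, $e(g,x)$ is the conditional probability that none of the designs $1,\dots,g$ survives.

## 3. An Allocation That Is Better at Every Configuration

Let $k\ge3$ and let $d$ be a positive integer with $(k-1)d<n$. The following two-batch elimination rule, of the type studied by Imbens et al. (2025), uses exactly $kn$ replications.

**Drop-One Procedure**

**Step 1.** Simulate every design $n-(k-1)d$ times and discard the worst sample mean.

**Step 2.** Bring the other designs to $n+d$ replications and select the best sample mean among them.

Put $\delta=d/n$, $s=1+\delta$, $t=1-(k-1)\delta$ and $\tau^2=1/t-1/s=k\delta/(st)$. Label the designs so that $\mu_1>\mu_2\ge\dots\ge\mu_k$. Both procedures are translation invariant, so we may assume $\sum_i\mu_i=0$. Write

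$$\Delta_j=\mu_1-\mu_j,\qquad D=\Delta_k,\qquad I=|\mu|^2/2 .$$

In this section $c$ and $C$ are positive constants depending only on $k$, and $\delta$ is small in terms of $k$.

### 3.1. Gains and Losses

Equal allocation has $P\{CS\}=\pi(\mu):=\int\phi(z)\prod_{l\ge2}\Phi(z+\Delta_l)\,dz$. Giving every design $sn$ replications would raise this to $\pi(\sqrt s\mu)$. Differentiation shows that $\pi(\sqrt s\mu)-\pi(\mu)=\sum_{j\ge2}\mathrm{gain}_j$, where

$$\mathrm{gain}_j=\Delta_j\int_1^{\sqrt s}w_j(\omega\mu)\,d\omega,\qquad w_j(\mu)=\int\phi(z-\mu_1)\phi(z-\mu_j)\prod_{l\ne1,j}\Phi(z-\mu_l)\,dz .$$

Let $A_{ij}$ be the event that $i$ is first and $j$ is second in $X(s)$, while $i$ is last in $X(t)$. The procedure selects $j$ on $A_{ij}$, and it selects the leader of $X(s)$ outside these events. Its $P\{CS\}$ therefore exceeds that of EA by

$$\sum_{j\ge2}(\mathrm{gain}_j-\mathrm{loss}_j),\qquad \mathrm{loss}_j=P(A_{1j})-P(A_{j1}). \tag{3}$$

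Put $Y_l=X_1(s)-X_l(s)$. Interchanging labels $1$ and $j$ gives

$$\mathrm{loss}_j=E\big[1-e^{-s\Delta_jY_j};\,A_{1j}\big].$$

The density of $(Y_2,\dots,Y_k)$ at $y$ is $c_ks^{(k-1)/2}e^{-s|x-\mu|^2/2}$. Here $c_k=(2\pi)^{-(k-1)/2}k^{-1/2}$, and $x$ is the zero-sum vector with $x_1-x_l=y_l$. Dropping the term $|x|^2$ bounds the density by

$$c_ks^{(k-1)/2}\exp\Big(-sI-s\sum_{l\ge2}\mu_ly_l\Big). \tag{4}$$

By (2), the event $A_{1j}$ amounts to $0<y_j\le y_l<\tau(Z_l-Z_1)$ for all $l\ge2$. Thus every $y_l$ lies in $[0,2\tau|Z|]$. Since $|\mu_l|\le D$ and $k\ge3$,

$$\mathrm{loss}_j\le C\Delta_j\tau^ke^{-I}E\big[|Z|^ke^{CD\tau|Z|}\big]\le C\Delta_j\delta^{3/2}e^{-I+C\delta D^2}. \tag{5}$$

We next bound $\mathrm{gain}_{k-1}$ from below. Let $\bar\mu$ be the average of $\mu_1,\dots,\mu_{k-1}$. Since $\bar\mu-\mu_k\ge D/(k-1)$,

$$I':=\tfrac12\sum_{l<k}(\mu_l-\bar\mu)^2=I-\frac{k-1}{2k}(\bar\mu-\mu_k)^2\le I-\frac{D^2}{2k^2}.$$

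Restrict the integral defining $w_{k-1}(\omega\mu)$ to $z\in[\omega\bar\mu,\omega\bar\mu+1]$. The factor for each $l<k$ is at least $\phi(\omega|\mu_l-\bar\mu|+1)$, and the factor for $l=k$ is at least $1/2$. So $w_{k-1}(\omega\mu)\ge ce^{-sI'-CD}$. With $c_0=1/(8k^2)$, and using $I\le kD^2/2$, we obtain

$$\mathrm{gain}_{k-1}\ge c\,\delta\,\Delta_{k-1}e^{-I+2c_0D^2}. \tag{6}$$

For small $\delta$, (5) and (6) give

$$\mathrm{loss}_j\le C\sqrt\delta\,\frac{\Delta_j}{\Delta_{k-1}}\,e^{-c_0D^2}\,\mathrm{gain}_{k-1}.$$

Hence $\sum_{j<k}\mathrm{loss}_j\le\frac14\mathrm{gain}_{k-1}$. If $\Delta_{k-1}\ge De^{-c_0D^2}$, then also $\mathrm{loss}_k\le\frac14\mathrm{gain}_{k-1}$, and (3) is positive.

In the other cases it suffices to prove $\mathrm{loss}_k\le\mathrm{gain}_k$. On any bounded range $D\le R$, the function $w_k$ is bounded below. The inequality then follows from (5) once $\delta$ is small in terms of $k$ and $R$.

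### 3.2. Nearly Tied Leaders

It remains to treat $D>R$ and $\Delta_{k-1}<De^{-c_0D^2}$. Here $o(1)$ denotes quantities that vanish uniformly as $R\to\infty$ and $\delta\to0$. Put $\beta=\mu_{k-1}$, $\mu_1=(1+\theta)\beta$ and $v=s\beta\tau$. Then $0\le\theta=o(1)$, and

$$D=(1+o(1))k\beta,\qquad I=(1+o(1))\frac{k(k-1)\beta^2}{2},\qquad \delta I=(1+o(1))\frac{(k-1)v^2}{2}.$$

*The gain.* For $|z|\le\sqrt D$ and $2\le l<k$, Mills' ratio gives $\Phi(z-\omega\mu_l)=(1+o(1))\phi(z-\omega\mu_l)/\beta$. Integration in $z$ yields $w_k(\omega\mu)\ge(1-o(1))c_k\beta^{2-k}e^{-\omega^2I}$. Put $M_0=c_k\beta^{1-k}e^{-sI}$. Integration in $\omega$ gives

$$\mathrm{gain}_k\ge(1-o(1))M_0\,\frac{e^{\delta I}-1}{k-1}\ge(1-o(1))M_0\,\frac{e^{(1-o(1))v^2}-1}{2}. \tag{7}$$

The last step uses $k-1\ge2$ and the convexity of the exponential.

*The loss.* In (4), substitute $u=s\beta y_k$ and $u_l=s\beta(y_l-y_k)$ for $2\le l<k$. On $A_{1k}$ these variables are nonnegative, and

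$$-s\sum_{l\ge2}\mu_ly_l\le(1+\theta)u-\sum_lu_l .$$

Also $1-e^{-sDy_k}\le(1+o(1))(1-e^{-ku})$. Therefore $\mathrm{loss}_k\le(1+o(1))M_0Q$, where

$$Q=\int_{[0,\infty)^{k-1}}e^{(1+\theta)u-\sum u_l}(1-e^{-ku})\,P\{u<v(Z_k-Z_1),\ u+u_l<v(Z_l-Z_1)\text{ for all }l\}\,du\prod_l du_l .$$

We bound $Q$ in two ways. First, keep only the constraint for the largest $u_l$. With $W\sim N(0,2v^2)$, this gives $Q\le E[e^{\theta W}H(W);W>0]$, where

$$H(w)=\int_0^w(e^u-e^{-(k-1)u})(1-e^{u-w})^{k-2}du=\frac{(e^w-1)(1-e^{-w})^{k-1}}{k-1}\le(1-e^{-w})(\cosh w-1).$$

Second, averaging the constraints for designs $2$ and $k$ gives $u<v(Z_2+Z_k-2Z_1)/2$. Hence $Q\le\exp\{3(1+\theta)^2v^2/4\}$.

It follows that for some $\eta\in(0,1/20]$,

$$Q\le(1-\eta)\,\frac{e^{(1-\eta)v^2}-1}{2}\qquad\text{for all }v>0\text{ and }0\le\theta\le\eta. \tag{8}$$

Indeed, the second bound proves (8) for large $v$. The first bound is $O(v^3)$, which proves (8) for small $v$. Both thresholds are uniform in $\eta\le1/20$. On the compact interval between them, the first bound at $\theta=0$ is strictly below $E[\cosh W-1;W>0]=(e^{v^2}-1)/2$. Continuity then gives (8) for small $\eta$.

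By (7) and (8), $\mathrm{loss}_k\le\mathrm{gain}_k$ when $R$ is large and $\delta$ is small. Fix such an $R$, and decrease $\delta$ as Section 3.1 requires. Then (3) is positive in all cases, and we have proved the following result.

**THEOREM 1** *Let the outputs be independent and normal with a common variance. For every $k\ge3$ there is $\delta_k>0$ with the following property. If $d/n\le\delta_k$, the Drop-One Procedure has a strictly larger $P\{CS\}$ than equal allocation with the same budget, for every $\sigma$ and every configuration with a unique best design.*

*Remark 1.* Taking $d=1$ shows that equal allocation is inadmissible for all $n\ge1/\delta_k$. This threshold depends on neither the means nor the variance.

*Remark 2.* The condition $k\ge3$ is necessary. For $k=2$, consider $J=(a,-a)$ and $J=(-a,a)$. After negating the outputs of design 2, the law of a replication does not depend on which design is simulated. EA is then the likelihood ratio test on $2n$ observations, so no procedure improves on it at both configurations.

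## 4. The Guaranteed Speedup Factor

We now let $k\to\infty$, with $n$ and $\alpha\in[0,\alpha_0]$ depending on $k$, where $\alpha_0<1$ is fixed. Write $\lambda=\ln(1/\alpha)$, so that $\rho=\ln k/\lambda$ and $\lambda$ is bounded away from zero.

### 4.1. A Limit for All Procedures

Let one design have merit $D$ and all others merit zero. The error of EA is then $P\{M-Z_1>D\}$, where $M$ is the maximum of $k-1$ further independent standard normal variables. A union bound shows that it is at most $ke^{-D^2/4}$.

Put $a=\sqrt{2\ln k}$. For $0<\theta\le a$, Jensen's inequality gives $Ee^{\theta M}\le(ke^{a^2/2})^{\theta/a}=e^{\theta a}$. Taking $\theta=D-a$ bounds the error by $e^{-(D-a)^2/2}$ when $a<D\le2a$. These are the two classical bounds for orthogonal signals (Gallager, 1968).

Together they show that the error is at most $e^{-\lambda'}$ when $D^2=2f(\lambda')$, where $f(\lambda')=\lambda'\Psi(\ln k/\lambda')$. Suppose $\alpha>0$ and choose $\lambda'=\lambda+\sqrt{\ln k}$. We have $f\ge\ln k$, and $\sqrt f$ is $\sqrt2$-Lipschitz as a function of $\sqrt\lambda$. Thus

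$$D^2=(2+o(1))\,\lambda\Psi(\rho).$$

Consider an $\alpha$-safe procedure with budget $T$, and let $N_i$ be the number of replications it gives to design $i$. Let $P_0$ be its law when all merits are zero. At most $\sqrt k$ designs have $P_0\{b=i\}>k^{-1/2}$. Hence some $i$ satisfies

$$p:=P_0\{b=i\}\le k^{-1/2},\qquad E_0N_i\le\frac{T}{k-\sqrt k}.$$

Raise the merit of this design to $D$. By (1), it is now selected with probability $p'\ge1-\alpha-e^{-\lambda'}=1-(1+o(1))\alpha$. The divergence between the two laws of the history is $E_0[N_i]D^2/(2n)$. The data processing inequality, used as in Kaufmann et al. (2016), gives

$$\frac{D^2}{2n}E_0N_i\ \ge\ p\ln\frac p{p'}+(1-p)\ln\frac{1-p}{1-p'}\ \ge\ (1-o(1))\lambda .$$

Consequently

$$S(k,n,\alpha)\le(1+o(1))\Psi(\rho). \tag{9}$$

The case $\alpha=0$ follows from $S(k,n,0)\le S(k,n,e^{-k})$.

### 4.2. Zero or Small Tolerance

Suppose that $\rho\to\rho_*<\infty$, which includes $\alpha=0$, and that $n\to\infty$. Two stages suffice in this case.

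**Two-Stage Screening Procedure**

**Step 1.** Simulate every design $tn$ times and keep the $L$ best sample means.

**Step 2.** Bring the survivors to $sn$ replications and select the best sample mean among them.

Put $\tau^2=1/t-1/s$, $y=x/\tau$ and $\Lambda=\tau/\kappa$. Given $X(s)=x$, Step 1 ranks the coordinates of $y+Z$, whereas EA ranks those of $\Lambda y+Z$. The hypothesis of Lemma 1 is therefore supplied by the following inequality.

**LEMMA 2** *Let $k\to\infty$ with $\rho\to\rho_*<\infty$, $L/k\to\varepsilon\in(0,1)$ and $\Lambda\to\Lambda_*$, where $1<\Lambda_*^2<\Psi(\rho_*)$. Define*

$$p=P\{\text{the }L\text{ largest coordinates of }y+Z\text{ all have index}>g\},$$

$$q=P\{\text{the largest coordinate of }\Lambda y+Z\text{ has index}>g\}.$$

*For all large $k$, we have $p\le q+\alpha$ for every $y_1\ge\dots\ge y_k$ and every $g\ge1$.*

*Proof.* If $k-g<L$, then $p=0$. Otherwise let $\ell=\lfloor L/2\rfloor$ and translate $y$ so that $y_{g+\ell}=0$. Put

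$$D=y_1,\qquad a=\sqrt{2\ln\ell},\qquad z=\sqrt{2\lambda}\in(0,\infty],\qquad u=\xi(a+D).$$

Here $\xi>0$ is a small constant depending only on $\Lambda_*$ and $\rho_*$. Note that $a^2/z^2\to\rho_*$. All estimates below are uniform in $y$ and $g$.

Let $U$ be the $\ell$-th largest of the $Z_j$ with $j>g+\ell$. On the event defining $p$, at least $\ell$ of the $L$ largest coordinates have index $j>g+\ell$, and hence $y_j\le0$. So $U\ge\max_{i\le g}(y_i+Z_i)$, and

$$p\le P\{U>u\}+F,\qquad F=\prod_{i\le g}\Phi(u-y_i).$$

Let $M=\max_{g<j\le g+\ell}Z_j$. These indices have $y_j\ge0$, so for every $r$,

$$q\ge P\{M>r\}\prod_{i\le g}\Phi(r-\Lambda y_i). \tag{10}$$

Taking $r=\Lambda D+2a$ shows that $q\ge e^{-C(a+D)^2}$ for a constant $C$. A union bound gives $P\{U>u\}\le2^ke^{-\ell u^2/2}$, which is at most $q/k^2$ for large $k$. It is thus enough to prove that $F\le\alpha$ or $F\le(1-k^{-2})q$.

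If $D-u\ge z$, then $F\le\bar\Phi(z)\le\alpha$. We may therefore assume

$$(1-\xi)D<z+\xi a. \tag{11}$$

If $r\ge u+(\Lambda-1)D$, then $r-\Lambda y_i\ge u-y_i$ for all $i\le g$. For such $r$, (10) gives

$$\frac qF\ge P\{M>r\}\,\frac{\Phi(r-\Lambda D)}{\Phi(u-D)}. \tag{12}$$

*Case 1: $u+(\Lambda-1)D\le(1-2\xi)a$.* Take $r=(1-\xi)a$. For large $k$,

$$P\{M\le r\}\le e^{-\ell\bar\Phi(r)}\le e^{-k^\xi}.$$

Moreover $r-\Lambda D\ge u-D+\xi a$ and $u-D\le\xi a$. By the log-concavity of $\Phi$, the ratio in (12) is at least $\Phi(2\xi a)/\Phi(\xi a)$, which exceeds $1+1/k$ for large $k$. Hence $F\le(1-k^{-2})q$.

*Case 2: $(\Lambda-1+\xi)D>(1-3\xi)a$.* This is the complement of Case 1. If $\Lambda_*\ge2$, then $\rho_*>1$ and $\Lambda_*-1<\sqrt{\rho_*}$. Together with (11), this makes Case 2 impossible for small $\xi$ and large $k$. We may thus assume $\Lambda_*<2$.

Take $r=\Lambda D/2$. For small $\xi$, the inequality defining Case 2 implies $D>a$ and $r\ge a$. Then $u\le2\xi D$, so $r\ge u+(\Lambda-1)D$ and (12) applies. Since $\ell\bar\Phi(r)\le1$, we have $P\{M>r\}\ge\ell\bar\Phi(r)/2$. Therefore

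$$\ln\frac qF\ge\frac{a^2}2-\frac{\Lambda^2D^2}4+\frac{(1-2\xi)^2D^2}2-o(D^2).$$

By (11), $(1-2\xi)D<z$, and so $a^2\ge(\rho_*-o(1))(1-2\xi)^2D^2$. It follows that

$$\ln\frac qF\ge D^2\Big[\frac{(1-2\xi)^2(1+\rho_*)}2-\frac{\Lambda_*^2}4-o(1)\Big].$$

We have $\Lambda_*^2<\Psi(\rho_*)\le2(1+\rho_*)$, so the bracket is bounded below by a positive constant for small $\xi$. Since $D>a\to\infty$, we again obtain $F\le(1-k^{-2})q$. ∎

Fix $\Lambda_*$ as in Lemma 2, an integer $s\ge2$, and $\varepsilon\in(0,1)$. Take $L=\lceil\varepsilon k\rceil$ and $t=\lceil t_*n\rceil/n$, where $1/t_*=1/s+\Lambda_*^2(1-1/s)$. By Lemmas 1 and 2, the procedure is $\alpha$-safe for large $k$. Its budget is at most $(t_*+\varepsilon s+o(1))kn$. Choose $s$ large, then $\varepsilon$ small, and let $\Lambda_*^2$ approach $\Psi(\rho_*)$. This gives

$$S(k,n,\alpha)\ge(1-o(1))\Psi(\rho). \tag{13}$$

### 4.3. Larger Tolerance

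Suppose now that $\rho\to\infty$ and $n/\rho\to\infty$. Then $\Psi(\rho)\sim\rho$ and $\alpha=k^{-o(1)}$.

We screen with a ranked version of a one-sided sequential probability ratio test. Such tests are used for sparse recovery by Malloy and Nowak (2014). We also add a blind pick of designs, a device used by Hassidim et al. (2020).

Fix $\eta\in(0,1/4]$ and put

$$a=\sqrt{2\ln k},\qquad \Delta=(1-2\eta)a,\qquad h=\Delta^2/n,\qquad \lambda'=(1+\eta)\lambda,$$

$$\gamma=\eta^2/2,\qquad K=\lceil k^{1-\gamma}\rceil,\qquad s=\lceil k^{\gamma/4}\rceil,\qquad m=\lceil(\ln k)/h\rceil .$$

Note that $m\le2n+1\le sn$ for large $k$. Let $\nu$ be the first time at which a random walk from zero with $N(-h/2,h)$ steps is at or below $-\lambda'$. Define

$$L_j=\min\{k,\ \lceil kP\{\nu>j\}\rceil+2K\},\qquad R_i(j)=\min_{1\le l\le j}\Big[X_i(l/n)+\frac{\lambda'n}{\Delta l}\Big].$$

**Sequential Screening Procedure**

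**Step 1.** For $j=1,\dots,m$, simulate each remaining design once and keep the $L_j$ designs with the largest scores $R_i(j)$.

**Step 2.** Add to the survivors a uniformly random set of $\lceil k^{1-\gamma/2}\rceil$ designs.

**Step 3.** Bring all survivors to $sn$ replications and select the best sample mean among them.

*The budget.* Step 1 uses at most $kE\nu+m(2K+1)$ replications. A normal law has decreasing mean residual life, so the expected overshoot of the walk is at most $h/2+\sqrt h$. This is $o(\lambda)$, because $h\le2\lambda\rho/n$ and $\lambda$ is bounded below. Wald's identity gives

$$kE\nu=(1+o(1))\frac{2k\lambda'}h=(1+o(1))\frac{1+\eta}{(1-2\eta)^2}\,\frac{kn}\rho .$$

For large $k$ we have $mh\ge\ln k\ge4\lambda'$, so $P\{\nu>m\}\le e^{-mh/32}\le k^{-1/32}$. As $\gamma\le1/32$, there are $O(k^{1-\gamma/2})$ survivors. All remaining costs are thus $O(nk^{1-\gamma/4})=o(kn/\rho)$.

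*Safety.* Fix $x_1>\dots>x_k$ and put $\theta=x_K$. We verify the hypothesis of Lemma 1 in three cases. Throughout, $k^{-c}=o(\alpha)$ for every fixed $c>0$.

(a) If $g\ge k^\gamma$, the blind pick misses $\{1,\dots,g\}$ with probability at most $\exp(-k^{\gamma/2})\le\alpha$.

(b) Suppose $g<k^\gamma$ and $x_1<\theta+\Delta+2$. If EA selects one of the first $g$ designs, then

$$\max_{i\le K}Z_i\le(1-\eta)a\qquad\text{or}\qquad\max_{i\le g}Z_i\ge(1-\eta)a-\frac{\Delta+2}\kappa=(\eta-o(1))a .$$

The first event has probability at most $\exp(-k^{2\eta-\eta^2-\gamma-o(1)})$. The second has probability at most $k^{\gamma-\eta^2+o(1)}$. Hence $e_{\rm EA}(g,x)\ge1-\alpha$, and the required inequality is automatic.

(c) Suppose $x_1\ge\theta+\Delta+2$. Use the representation (2). Let $\nu_i$ be the first $l\ge1$ with $\Delta B_i(l/n)-lh/2\le-\lambda'$. The $\nu_i$ are independent copies of $\nu$. Consider the following three events.

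1. $|B_i(s)|\le s$ for all $i$. This fails with probability at most $2ke^{-s/2}$.
2. For every $j$, at most $kP\{\nu>j\}+K$ indices have $\nu_i>j$. This fails with probability at most $2e^{-2K^2/k}$. We use here the Dvoretzky–Kiefer–Wolfowitz inequality: an empirical distribution function of $k$ independent copies has uniform error above $\epsilon$ with probability at most $2e^{-2k\epsilon^2}$ (Massart, 1990).
3. $\Delta B_1(t)+\Delta^2t/2>-\lambda'$ for all $t\ge0$. This fails with probability $e^{-\lambda'}$.

Suppose that all three hold. By the first and third, $R_1(j)>\theta+1+\Delta/2$ for all $j\le m$. By the first, a design with $x_i\le\theta$ can have a score above this level only if $\nu_i>j$. By the second, at most $L_j$ designs in all have such a score. So design 1 is never discarded. For large $k$,

$$e(g,x)\le\alpha^{1+\eta}+2ke^{-s/2}+2e^{-2K^2/k}\le\alpha .$$

The procedure is therefore $\alpha$-safe. Letting $\eta\to0$ proves (13) in this regime too.

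### 4.4. The Speedup Law

Every sequence of parameters has a subsequence along which $\rho$ converges in $[0,\infty]$. Combining (9) and (13) along such subsequences, we arrive at the main result.

**THEOREM 2** *Let the outputs be independent and normal with a common known variance, and fix $\alpha_0<1$. Let $k\to\infty$, with $\alpha\in[0,\alpha_0]$ and $n$ varying so that $n/\Psi(\rho)\to\infty$. Then*

$$S(k,n,\alpha)=(1+o(1))\,\Psi\!\left(\frac{\ln k}{\ln(1/\alpha)}\right).$$

*The upper bound needs no condition on $n$, and holds even if (1) is required only for $P\{CS\}$. When $\rho$ stays bounded, the lower bound is achieved by two-stage procedures that do not use the variance.*

*Remark 3.* Take $\alpha=0$. For each $\eta>0$ there is $k_0$ such that, for all $k,n\ge k_0$, two-stage screening with at most $(1/2+\eta)kn$ replications satisfies

$$P\{J_b\le y\}\ge P_{\rm EA}\{J_b\le y\}\qquad\text{for all }J,\ \sigma\text{ and }y .$$

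There is no error term in this inequality. The procedure is thus at least as good for every loss that increases with $J_b$, including the expected opportunity cost. By (9), no fixed fraction below $1/2$ has this property for large $k$.

*Remark 4.* For fixed $\alpha\in(0,1)$ and $n/\ln k\to\infty$, Theorem 2 gives $S\sim\ln k/\ln(1/\alpha)$. The guaranteed speedup therefore grows without bound at every fixed positive tolerance, although it tends to two at zero tolerance.

## 5. Comparison with Other Allocation Procedures

We report no simulation experiments. The comparisons below concern proved guarantees.

*OCBA.* The limit (9) applies to every procedure with a hard budget, including OCBA. Large speedups of the kind observed by Chen et al. (2000) remain possible on favorable configurations. Over all configurations, however, no procedure can guarantee more than logarithmic growth in $k$ at a fixed tolerance. We make no claim that OCBA itself is safe.

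*Batched elimination and error exponents.* The dominance in Imbens et al. (2025) holds for each configuration once the budget is large enough for that configuration. Theorem 1 has one threshold for all configurations, including those with arbitrarily small gaps. Theorem 2 adds the optimal size of the saving for large $k$ and covers all good-enough sets. The choice of benchmark matters, since no procedure matches the exponent of the oracle static allocation at every configuration when $k\ge3$ (Goldberger, 2026).

*Worst-case and large-scale procedures.* For a prescribed accuracy and confidence, a budget linear in $k$ is sufficient and necessary in the worst case (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004). Hassidim et al. (2020) study the constant. Hong et al. (2022) and Li et al. (2023) establish linear order in the fixed-budget setting. Zhao et al. (2023) give bounds for all accuracies at once, up to logarithmic factors in the exponent. These results do not give (1), which must hold at every level of $P\{CS\}$, even close to that of a blind pick.

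*Curtailed sampling.* For Bernoulli outputs, Bechhofer and Kulkarni (1982) reproduce the $P\{CS\}$ of equal allocation exactly by stopping once the outcome is decided. Their saving is random and relies on bounded outputs. With normal outputs the outcome is never decided early, and the saving in Theorem 2 holds on every sample path.

## 6. Conclusions

For independent normal outputs with a common variance, the advantage of sequential allocation over crude ordinal optimization can be guaranteed at a finite budget. With three or more designs and a sufficiently large $n$, equal allocation is strictly beaten wherever the best design is unique. With many designs and replications, almost half of its budget can be removed without lowering any alignment probability. Under the conditions of Theorem 2, the best guaranteed speedup at tolerance $\alpha$ is asymptotically $\Psi(\ln k/\ln(1/\alpha))$.

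The proofs do not give practical values for $\delta_k$ or $k_0$, and convergence in Theorem 2 may be slow. The exact value of $S(k,n,\alpha)$ for small $k$ remains open. Unequal variances and non-normal outputs are not covered.

## References

Bahadur, R. R., and Goodman, L. A. 1952. Impartial decision rules and sufficient statistics. *Annals of Mathematical Statistics* 23: 553–562.

Bechhofer, R. E., and Kulkarni, R. V. 1982. Closed adaptive sequential procedures for selecting the best of $k\ge2$ Bernoulli populations. *Statistical Decision Theory and Related Topics III*, Vol. 1. Academic Press.

Chen, C. H., Lin, J., Yücesan, E., and Chick, S. E. 2000. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems* 10: 251–270.

Eaton, M. L. 1967. Some optimum properties of ranking procedures. *Annals of Mathematical Statistics* 38: 124–137.

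Even-Dar, E., Mannor, S., and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7: 1079–1105.

Gallager, R. G. 1968. *Information Theory and Reliable Communication*. Wiley.

Goldberger, M. 2026. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

Hassidim, A., Kupfer, R., and Singer, Y. 2020. An optimal elimination algorithm for learning a best arm. arXiv:2006.11647.

Ho, Y. C., Sreenivas, R. S., and Vakili, P. 1992. Ordinal optimization of DEDS. *Discrete Event Dynamic Systems* 2: 61–88.

Hong, L. J., Jiang, G., and Zhong, Y. 2022. Solving large-scale fixed-budget ranking and selection problems. *INFORMS Journal on Computing* 34: 2930–2949.

Imbens, G., Qin, C., and Wager, S. 2025. Admissibility of completely randomized trials: A large-deviation approach. Preprint, arXiv.

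Kaufmann, E., Cappé, O., and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17: 1–42.

Li, Z., Fan, W., and Hong, L. J. 2023. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.

Malloy, M. L., and Nowak, R. D. 2014. Sequential testing for sparse recovery. *IEEE Transactions on Information Theory* 60: 7862–7873.

Mannor, S., and Tsitsiklis, J. N. 2004. The sample complexity of exploration in the multi-armed bandit problem. *Journal of Machine Learning Research* 5: 623–648.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18: 1269–1283.

Qin, C. 2022. Open problem: Optimal best arm identification with fixed-budget. *Proceedings of the 35th Conference on Learning Theory*.

Wu, D., and Zhou, E. 2018. Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183.

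Zhao, Y., Stephens, C. J., Szepesvári, C., and Jun, K.-S. 2023. Revisiting simple regret: Fast rates for returning a good arm. *Proceedings of the 40th International Conference on Machine Learning*.
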